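\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\del}{\mathrm{del}}

\begin{document}

\title{A Short Proof of the Utility Conditions for De-anonymization in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anonymized social network that stays close to the original can be re-identified from a second view of the same users. Lee, Liu, Ji, Mittal and Lee gave four conditions on data utility under which the correct mapping between the views has, with probability tending to one, no more edge disagreements than any given incorrect mapping.

We give a short, self-contained proof of their theorem. Once the auxiliary graph is fixed, the exponential Markov bound on the error is a product over node pairs, and every factor is at most one. We discard all factors except those at a single incorrectly mapped node, which are conditionally independent. No cycle decomposition, case analysis or cited concentration theorem is needed.

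The proof gives an exponential error bound and also covers mappings that are not bijections. It extends in a few lines to all mappings at once and to sparse graphs.
\end{abstract}

\section{INTRODUCTION}

Social graphs are often released after names have been removed and some edges have been inserted or deleted. An adversary who holds a labelled graph on the same users may still recover the names from structure alone \cite{NS09}. How much utility can a release keep before this becomes possible?

The main theorem of Lee et al.\ \cite[Theorem~1]{Lee17} gives four inequalities on utility that suffice for de-anonymization. Each pair of users may have its own edge probability, and both graphs may suffer insertions and deletions. The difficulty in proving such a theorem is dependence: an incorrect mapping compares each node pair with a second pair, which is compared with a third, and so on. We show that almost all of these comparisons can be thrown away. Our contributions are as follows.

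\begin{itemize}
\item We prove the theorem of \cite{Lee17} from the triangle inequality and Markov's inequality, using only the pairs at one incorrectly mapped node. The conclusion is strict and has an exponential error bound (Theorem~\ref{main}). The entire proof is Appendix~A.1.
\item We reuse the argument to show that the correct mapping beats all others simultaneously (Theorem~\ref{all}), and to let the parameters vary with the number of users (Theorem~\ref{sparse}). Neither extension is needed for the main theorem.
\end{itemize}

\section{RELATED WORK}

\subsection{Utility Conditions for De-anonymization}

Pedarsani and Grossglauser \cite{PG11} introduced the analysis of de-anonymization through edge disagreements, with a union bound over mappings grouped by their number of errors. Their model is an Erd\H{o}s--R\'enyi graph with deletions only. Ji et al.\ \cite{Ji14} allowed unequal edge probabilities, and Lee et al.\ \cite{Lee17} added insertions and the link to utility (see also the later version \cite{Lee18}).

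The proof sketch in \cite{Lee17} computes the flip probabilities from the auxiliary graph to the anonymized graph by Bayes' rule, and argues in four cases that they are below $1/2$. It then sets aside transposed pairs, compares means pair by pair, and invokes a tail bound without discussing dependence. The idea that an auxiliary edge is the best guess for the corresponding anonymized edge comes from that sketch. We obtain a quantitative form of it from one triangle inequality.

\subsection{Proof Techniques for Graph Matching}

The closest argument to ours is that of Cullina and Kiyavash \cite{CK16}, for identically distributed pairs. They condition on one graph and apply the exponential Markov inequality (their Lemmas~3 and~4), and we take this step from them. They then evaluate the resulting expectation cycle by cycle, using three lemmas on cyclic sequences.

Onaran et al.\ \cite{OGE16} treat block models. They colour the cycles of the mapping to split the moved pairs into three balanced classes, each disjoint from its image, and prove a Chernoff bound for every class. We also use a set disjoint from its image. However, we need only one such set, and it need not contain a fixed fraction of the moved pairs.

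Lyzinski and Sussman \cite{LS17} allow arbitrary edge probabilities. They use McDiarmid's inequality, and their theorem concerns a cost in which both adjacency matrices are first centred. Arroyo et al.\ \cite{ASPL18} match a graph to a corrupted copy of itself, under an asymmetry condition that must be verified separately. Vassaux \cite{Vas26} studies partial alignment in sparse inhomogeneous models with a different estimator.

Several of these works give sharper thresholds in their own models, and we do not improve those thresholds. What we add is the discarding step, which replaces the cycle enumeration, the colouring and the concentration theorem.

\section{SYSTEM MODEL}

As in \cite{Lee17}, the anonymized graph $G_a$ and the auxiliary graph $G_u$ are simple graphs on a common set $V$ of $n\ge3$ nodes. For an unordered pair $e$ of distinct nodes, let $a_e,u_e\in\{0,1\}$ indicate whether $e$ is an edge of $G_a$ and of $G_u$.

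A \emph{mapping} is a function $\sigma:V\to V\cup\{\perp\}$, where $\perp$ means that a node is left unmatched. The correct mapping $\sigma_0$ is the identity. For $e=\{i,j\}$, write $\sigma(e)=\{\sigma(i),\sigma(j)\}$. The case of main interest is that of permutations. For other mappings, we set $u_{\sigma(e)}=0$ whenever $\sigma(e)$ is not a pair of distinct nodes of $V$.

\subsection{Attack Model}

The adversary sees $G_u$ with labels and $G_a$ without them, and has no seeds. It prefers mappings with a small \emph{Difference of Common Neighbors} (DCN). This is the total, over all nodes, of the disagreements between the two neighborhoods once they are aligned by $\sigma$. Each disagreement is counted at both ends, so the DCN is
\begin{equation}\label{dcn}
\Phi_\sigma=2\sum_e|a_e-u_{\sigma(e)}|.
\end{equation}

\section{THEORETICAL ANALYSIS}

Both graphs are noisy copies of an underlying graph $G$, whose edge indicators $g_e$ are independent with $\Pr(g_e=1)=p_e$. Let $l$, $h$ and $R\in(0,1)$ be the minimum, maximum and average of the $p_e$. To form $G_a$, each edge of $G$ is deleted with probability $p_a^{\del}$ and each non-edge is inserted with probability $p_a^{\add}$. The graph $G_u$ is formed likewise with rates $p_u^{\del}$ and $p_u^{\add}$. All these choices are independent. Independence of the $g_e$ is used implicitly in \cite{Lee17}, and Section~\ref{discussion} shows that it cannot be dropped.

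\subsection{Relation Between Utility and the Error for One Mapping}

\begin{definition}[\cite{Lee17}]\label{utility}
The local neighborhood utilities of the two graphs are
\[
U_a=1-Rp_a^{\del}-(1-R)p_a^{\add},\qquad
U_u=1-Rp_u^{\del}-(1-R)p_u^{\add}.
\]
\end{definition}

The four conditions of Lee et al.\ are
\begin{align}
U_u+2lU_a&>1+2l-Rl,\label{c1}\\
U_u+2(1-h)U_a&>1+2(1-h)-(1-h)(1-R),\label{c2}\\
U_u+2l\tfrac{1-R}{R}U_a&>1+2l\tfrac{1-R}{R}-l(1-R),\label{c3}\\
U_u+2(1-h)\tfrac{R}{1-R}U_a&>1+2(1-h)\tfrac{R}{1-R}-R(1-h).\label{c4}
\end{align}
We state the error bound in terms of the \emph{margin}
\[
\delta=\min\bigl\{l(1-2p_a^{\del}),\ (1-h)(1-2p_a^{\add})\bigr\}
-\max\bigl\{p_u^{\del},\ p_u^{\add}\bigr\}.
\]
The proofs of all three theorems are in the Appendix.

\begin{theorem}\label{main}
Conditions \eqref{c1}--\eqref{c4} imply $\delta>0$. Whenever $\delta>0$, every mapping $\sigma\ne\sigma_0$ satisfies
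\[
\Pr(\Phi_\sigma\le\Phi_{\sigma_0})\le\rho^{\,n-2},
\qquad\text{where }\rho=1-\delta^2/4.
\]
In particular, if $l,h,R,U_a,U_u$ are fixed and satisfy \eqref{c1}--\eqref{c4}, then
\[
\lim_{n\to\infty}\Pr(\Phi_\sigma>\Phi_{\sigma_0})=1,
\]
uniformly in $\sigma\ne\sigma_0$.
\end{theorem}

The last statement is Theorem~1 of \cite{Lee17}, with ties also excluded. The mapping may have any number of errors, and the $p_e$ may be arranged in any way. If the parameters vary with $n$, the limit still holds as long as $n\delta^2\to\infty$.

The reason is that guessing $a_e$ by $u_e$ beats either constant guess by at least $\delta$. Hence no pair favors $\sigma$ on average, whatever $G_u$ may be. At an incorrectly mapped node, $\sigma$ makes at least $n-2$ guesses from unrelated entries of $G_u$, and these are no better than constants.

\subsection{Relation Between Utility and Exact Recovery}

An adversary who minimizes the DCN needs $\sigma_0$ to win all comparisons at once. This requires no further hypothesis.

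\begin{theorem}\label{all}
If $\delta>0$, then $\sigma_0$ is the unique minimizer of $\Phi_\sigma$ over all mappings with probability at least $1-2n^2\rho^{(n-2)/8}$.
\end{theorem}

The margin may be tiny when $G$ is sparse or the conditions barely hold. For permutations, it can be removed from both bounds.

\begin{theorem}\label{sparse}
Assume \eqref{c1}--\eqref{c4}, and let $\lambda=\min\{l,1-h\}$. If only permutations are considered, the bounds of Theorems~\ref{main} and~\ref{all} also hold with $\rho=1-\lambda/6272$.
\end{theorem}

Thus, for permutations, every parameter may depend on $n$, and the limit in Theorem~\ref{main} holds provided that $n\lambda\to\infty$. Exact recovery follows once $\lambda\ge C(\log n)/n$, for an absolute constant $C$.

\section{PRIVACY AND UTILITY TRADE-OFF}

Lee et al.\ apply their theorem to the perturbation of Hay et al.\ \cite{Hay07}, against an adversary with $G_u=G$. At noise level $\nu$, they model it by $p_a^{\del}=\nu$ and $p_a^{\add}=\nu R/(1-R)$. Fix $0<l\le h<1$ and $R\le1/2$. Conditions \eqref{c1}--\eqref{c4} then reduce to their bound $\nu<1/4$.

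Theorems~\ref{main} and~\ref{all} need only $\delta>0$, which here holds for every $\nu<1/2$. In this model, a noise level between $1/4$ and $1/2$ therefore also fails to protect a sufficiently large graph from a computationally unbounded adversary.

\section{DISCUSSION}\label{discussion}

In the following examples, $\sigma$ exchanges nodes $1$ and $2$.

\textbf{Independence cannot be dropped.} Let $G$ be complete or empty with equal probability, and let all four noise rates be $1/10$. Then $l=h=R=1/2$, and \eqref{c1}--\eqref{c4} hold. Given $G$, the difference
\[
\Phi_\sigma-\Phi_{\sigma_0}=4\sum_{j\ge3}(a_{1j}-a_{2j})(u_{1j}-u_{2j})
\]
is a sum of i.i.d.\ symmetric, non-constant terms. Hence $\Pr(\Phi_\sigma\ge\Phi_{\sigma_0})\to1/2$.

\textbf{The requirement $n\lambda\to\infty$ cannot be weakened.} The statement in \cite{Lee17} does not say how the parameters may vary with $n$, and some restriction is necessary. Let $n\ge4$ and $0<\lambda\le1/2$. Put $p_{1j}=p_{2j}=\lambda$ for $j\ge4$, and $p_e=1/2$ otherwise. Take $G_u=G$ and $p_a^{\add}=p_a^{\del}=1/8$. Then $0.3\le R\le0.5$, so \eqref{c1}--\eqref{c4} hold. With probability $(1-\lambda)^{2(n-3)}/128$, nodes $1$ and $2$ have no neighbor $j\ge4$ in $G$, exactly one of $\{1,3\}$ and $\{2,3\}$ is an edge of $G$, and both of these pairs are flipped in $G_a$. On this event, $\Phi_\sigma<\Phi_{\sigma_0}$. Its probability tends to zero only if $n\lambda\to\infty$.

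\textbf{The results concern local utility only.} Theorem~2 of \cite{Lee17} is a variant for a random-walk utility with values in $[0,1]$, and it does not hold as printed. For $l=h=R=1/2$ and walk length $w$, its four conditions have right-hand side $2-w(n-1)/8$, so they are vacuous for large $n$. Yet if $G_u=G$ and $G_a$ is the complement of $G$, then $\Phi_\sigma<\Phi_{\sigma_0}$ with probability $1-2^{-(n-2)}$.

\section{CONCLUSION}

The utility conditions of Lee et al.\ make the auxiliary graph the best predictor of the anonymized graph at every pair. An incorrect mapping can therefore be ruled out by looking at just one of its errors. This gives a short proof of their theorem with an exponential error bound.

\section*{APPENDIX}

\subsection*{A.1\quad Proof of Theorem~\ref{main}}

\emph{The margin.} Put $x=1-U_u$ and $y=1-U_a$. Dividing \eqref{c1} and \eqref{c4} by $R$, and \eqref{c2} and \eqref{c3} by $1-R$, shows that the four conditions say exactly
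\begin{equation}\label{compact}
\max\Bigl\{\frac xR,\ \frac{x}{1-R}\Bigr\}
<\min\Bigl\{l\Bigl(1-\frac{2y}{R}\Bigr),\ (1-h)\Bigl(1-\frac{2y}{1-R}\Bigr)\Bigr\}.
\end{equation}
By Definition~\ref{utility}, $p_u^{\del}\le x/R$ and $p_u^{\add}\le x/(1-R)$, and likewise for $G_a$ with $y$. So $\delta$ is at least the gap in \eqref{compact}, which is positive and depends only on $l,h,R,U_a,U_u$.

\medskip\noindent
\emph{One pair.} For $c\in\{0,1\}$, let $X_e(c)=|a_e-c|-|a_e-u_e|$. By the triangle inequality,
\[
X_e(c)\ge\bigl(|a_e-c|-|a_e-g_e|\bigr)-|g_e-u_e|.
\]
The bracket has mean $p_e(1-2p_a^{\del})$ for $c=0$ and $(1-p_e)(1-2p_a^{\add})$ for $c=1$. Also $\E|g_e-u_e|\le\max\{p_u^{\del},p_u^{\add}\}$. Hence $\E X_e(c)\ge\delta$. Take $t=\delta/2$. Since $|X_e(c)|\le1$, and $\exp(z)\le1+z+z^2$ for $|z|\le1$,
\begin{equation}\label{pair}
\E\exp(-tX_e(c))\le1-t\delta+t^2=\rho<1.
\end{equation}
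Let $f_e(b,c)=\E[\exp(-tX_e(c))\mid u_e=b]$. The left side of \eqref{pair} is a weighted average of $f_e(c,c)=1$ and $f_e(1-c,c)$. Therefore $0\le f_e\le1$.

\medskip\noindent
\emph{One node.} Choose $i$ with $\sigma(i)\ne i$, and let $S$ be the set of pairs that contain $i$ but not $\sigma(i)$. Then $|S|\ge n-2$. The image of each pair in $S$ contains $\sigma(i)$, so $\sigma(S)\cap S=\emptyset$.

By \eqref{dcn}, $\Phi_\sigma-\Phi_{\sigma_0}=2\sum_eX_e(u_{\sigma(e)})$. Given $G_u$, the $a_e$ are independent, and the law of $a_e$ depends only on $u_e$. Markov's inequality and $f_e\le1$ now give
\begin{equation}\label{key}
\begin{aligned}
\Pr(\Phi_\sigma\le\Phi_{\sigma_0})
&\le\E\exp\Bigl(-t\sum_eX_e(u_{\sigma(e)})\Bigr)
=\E\prod_ef_e(u_e,u_{\sigma(e)})\\
&\le\E\prod_{e\in S}f_e(u_e,u_{\sigma(e)})
\le\rho^{|S|}.
\end{aligned}
\end{equation}
For the last step, condition on the entries of $G_u$ outside $S$. This fixes $u_{\sigma(e)}$ for every $e\in S$. The factors are then independent, and each has mean at most $\rho$ by \eqref{pair}. \qed

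\subsection*{A.2\quad Proof of Theorem~\ref{all}}

The bound \eqref{key} holds for every set $S$ of pairs with $\sigma(S)\cap S=\emptyset$. We find a large one by the standard random cut argument. Suppose that $\sigma$ maps $k\ge1$ nodes incorrectly. Each of them lies in at least $n-2$ pairs with $\sigma(e)\ne e$, so there are at least $k(n-2)/2$ such pairs. Take a uniformly random set $W$ of pairs, and let $S=\{e\in W:\sigma(e)\notin W\}$. This set is disjoint from its image, and it contains each pair with $\sigma(e)\ne e$ with probability at least $1/4$. Some choice of $W$ therefore gives $|S|\ge k(n-2)/8$.

At most $\binom nk n^k\le n^{2k}$ mappings have $k$ errors. With $q=n^2\rho^{(n-2)/8}$, the failure probability is thus at most $\sum_{k\ge1}q^k$. This is at most $2q$ if $q\le1/2$, and otherwise the claim is trivial. \qed

\subsection*{A.3\quad Proof of Theorem~\ref{sparse}}

Write $\alpha=p_u^{\add}$, $d=p_u^{\del}$, $\beta=1-p_a^{\add}-p_a^{\del}$ and $r=\min\{R,1-R\}$. The right side of \eqref{compact} is positive and at most $\lambda$. Hence
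\[
\alpha+d\le x/r<\lambda\le1/2,\qquad 1-\beta\le y/r<1/2.
\]
Complementing all three graphs exchanges insertions with deletions, and preserves these inequalities and the DCN of every permutation. We may therefore assume $\alpha\le d$, so that $\alpha<\lambda/2$.

For binary values, $X_e(c)=(2a_e-1)(u_e-c)$. Define
\[
Y_e(c)=(a_e-\tau)(u_e-c),\qquad \tau=p_a^{\add}+\tfrac47\beta\in[0,1].
\]
A permutation satisfies $\sum_e(u_e-u_{\sigma(e)})=0$, so $\Phi_\sigma-\Phi_{\sigma_0}=4\sum_eY_e(u_{\sigma(e)})$. Since $\E[a_e-\tau\mid g_e,u_e]=\beta(g_e-\frac47)$, we have, with $p=p_e$,
\begin{align*}
\E Y_e(0)&=\tfrac\beta7\bigl[3p(1-d)-4(1-p)\alpha\bigr]
\ge\tfrac\beta7\,p(1-d)\ge\tfrac{p}{28},\\
\E Y_e(1)&=\tfrac\beta7\bigl[4(1-p)(1-\alpha)-3pd\bigr]
\ge\tfrac\beta7(1-p)(1-\alpha)\ge\tfrac{1-p}{28}.
\end{align*}
The first line uses $\alpha\le p/2$ and $1-p\le1-d$. The second uses $d\le1-p$ and $p\le1-\alpha$.

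Let $\pi=\Pr(g_e\ne c)\ge\lambda$. Then $\E Y_e(c)\ge\pi/28$, $|Y_e(c)|\le1$, and $\E Y_e(c)^2\le\Pr(u_e\ne c)\le\pi+\lambda\le2\pi$. With $t=1/112$,
\[
\E\exp(-tY_e(c))\le1-\frac{t\pi}{28}+2t^2\pi
=1-\frac{\pi}{6272}\le1-\frac{\lambda}{6272}.
\]
This is \eqref{pair} for $Y_e$ with the new $\rho$. Like $X_e(c)$, the variable $Y_e(c)$ depends only on $(a_e,u_e)$ and vanishes when $u_e=c$. The argument following \eqref{pair}, and that of Appendix~A.2, therefore apply with $Y_e$ in place of $X_e$. \qed

\end{document}
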